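# When Does Mimicking Dominate? A Computability Dichotomy for Teams with a Perfect Opponent Imitator

Claude

*Autonomous unpublished manuscript*

## Abstract

In imitation-enhanced multi-agent reinforcement learning, each allied agent samples a prediction of the opponents' next state and acts on it. We ask what win rate this design can guarantee against all opponent policies when the imitator is perfect and the allies may draw any finite number of predictions. The answer is governed by topology. Our contributions are: (i) a Bellman equation for this *imitation value*; (ii) an algorithm that computes it for one ally, for two allies one of whom has at most three actions, and for three allies with two actions each; and (iii) a proof that for every other team, facing just two enemies, no algorithm can tell a 99% guarantee from a 1% guarantee. The hard games are finite, fully observed and of bounded horizon. In them, the number of private predictions needed to win has no computable bound, whereas a constant number of broadcast predictions suffices.

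## 1. Introduction

Opponent models are a common tool in multi-agent reinforcement learning (MARL). In the IMAX-PPO algorithm of Bui, Mai and Nguyen (2023), a team of allies faces a team of independently randomizing enemies whose actions are hidden. An imitator learns the law of the next state. Each ally samples its own prediction from the imitator and passes it to its actor.

Bui et al. train against a fixed enemy policy and name this as a limitation. Against a fixed enemy, predictions can ease training but cannot raise the optimal return, since an actor could generate them internally. They carry information when the enemy may change. We therefore freeze the actor, let the enemies adopt any policy, and suppose that the imitator is refitted to that policy without error. *What win rate can the allies guarantee, and how many predictions do they need?*

One might expect the allies to estimate the enemy policy and play a joint best response. But their estimates differ slightly, and the enemies can choose a policy at which the best joint action is about to switch. Further predictions shrink the region of miscoordination without removing it. Whether the allies can make this region harmless depends on the global shape of the game.

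*First*, we show that the limiting guarantee is the value of the best *continuous* response to the imitator. *Second*, we give an algorithm for this value for teams whose numbers of actions are $(m)$, $(2,m)$, $(3,m)$ or $(2,2,2)$. *Third*, we prove that this list is complete. For every other team the value cannot be approximated, even in one-step games with two enemies. *Finally*, we deduce that broadcasting the predictions lowers their required number from beyond every computable function to a constant.

## 2. Related Work

**Team games.** Von Stengel and Koller (1997) studied the guarantee of a team that cannot correlate its actions. Recent work treats the complexity of team equilibria (Anagnostides et al. 2026), reachability without shared randomness (Brice et al. 2026), and teams that read a common signal from their opponent (Falco 2026). Team games with hidden information and unbounded length can be undecidable (Hearn and Demaine 2009). Our games need neither a hidden state nor more than one step.

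**Access to the opponent's strategy.** Muthukumar and Sahai (2019) and Kovařík, Oesterheld and Conitzer (2023) consider a single player who samples or simulates another. It is classical that continuous decision rules give no advantage against an opponent with a convex problem (Fan 1972; Aubin 1982). This settles our question for one enemy. With several independent enemies convexity fails, and we know of no earlier result on the computability of the value.

**Topological obstructions.** Topology limits agreement between independent runs of a learning algorithm (Chase, Moran and Yehudayoff 2023; Dixon et al. 2023). It also makes the solvability of asynchronous distributed tasks undecidable (Herlihy and Rajsbaum 1997; Gafni and Koutsoupias 1999; Rybicki and Verbitsky 2026). Our monotone payoff families resemble the carrier maps of that literature.

One of our reductions starts from the extension problem of Čadek et al. (2014), which Franek and Krčál (2015) applied to robust root finding. The other uses the encoding of multiplication by commuting words, due to Büchi and Senger (1988) and treated for free groups by Ciobanu and Garreta (2022). Our contributions are the realization of these problems by two enemies against a fixed team, and the matching algorithm for all remaining teams.

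## 3. Competitive Markov Game Setting

A game has finitely many states, arranged in layers $0,\dots,H$, with one initial state $S_0$. States in the last layer are labelled *win* or *loss*. Every agent observes the state. The allies choose a joint action $A\in\mathcal A$, the enemies simultaneously choose a joint action $B$, and the next state is drawn from a rational kernel $P(S'|S,A,B)$.

The allies' **format** is the list $(m_1,\dots,m_N)$ of their numbers of actions, with $2\le m_1\le\dots\le m_N$. Agents randomize independently, so the teams' mixed strategies range over products of simplices, $\mathcal X$ for the allies and $\mathcal Y$ for the enemies. Functions on $\mathcal A$ are extended to $\mathcal X$ by taking expectations.

An enemy policy assigns some $y\in\mathcal Y$ to each state. The **perfect imitator** at $S$ is the kernel
$$\theta^y(S'|A)=\mathbb E_{B\sim y}\,P(S'|S,A,B).$$
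This is the target of the state-only imitation problem of Bui et al. Let $\Theta_S=\{\theta^y:y\in\mathcal Y\}$.

Under a **$k$-prediction actor**, each ally privately draws $k$ predictions from $\theta^y(\cdot|A)$ for every $A$. All draws are independent of each other and of the actual play. The ally then chooses its action by a privately randomized function of the current state and these predictions. The execution step of IMAX-PPO corresponds to $k=1$, with only the prediction for a tentative action being used.

Let $V_k(S)$ be the largest win probability from $S$ that such an actor guarantees against every enemy policy. The **imitation value** is
$$V_\infty(S)=\sup_k V_k(S).$$
For a function $V$ on the next layer, write
$$u_V(x,\theta)=\mathbb E_{A\sim x}\sum_{S'}\theta(S'|A)V(S').$$
The **informed value** is defined by $\overline V(S)=\min_{\theta\in\Theta_S}\max_Au_{\overline V}(A,\theta)$. It is the guarantee of allies who all know $\theta$ exactly. All values equal 1 at wins and 0 at losses, and $V_0\le V_1\le\dots\le V_\infty\le\overline V$.

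## 4. The Value of Opponent Prediction

### 4.1 A Bellman Equation

For a compact set $\Theta$ and a continuous payoff $u$, define
$$\operatorname{val}(\Theta,u)=\sup_{F:\Theta\to\mathcal X\text{ continuous}}\ \min_{\theta\in\Theta}u(F(\theta),\theta).$$
Our first result removes the sampling from the problem. Proofs are deferred to Appendix A.

**Proposition 1.** *At every non-terminal state, $V_\infty(S)=\operatorname{val}(\Theta_S,u_{V_\infty})$.*

Two special cases follow from standard arguments.

**Proposition 2.** *(a) With one enemy, $V_\infty=V_0$.*

*(b) If all allies see the same $k$ predictions per joint action, they can guarantee $\overline V(S_0)-H\sqrt{\ln|\mathcal A|/(2k)}$. In particular, $V_\infty=\overline V$ for one ally.*

### 4.2 The Dichotomy

Call a format **tame** if it is $(m)$, $(2,m)$, $(3,m)$ or $(2,2,2)$, and **wild** otherwise.

**Theorem 3.** *(a) For tame formats and any number of enemies, an algorithm takes a game and a rational $\epsilon>0$ and computes $V_\infty(S_0)$ within $\epsilon$. It also finds a number $k$ and a $k$-prediction actor that guarantees $V_\infty(S_0)-\epsilon$.*

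*(b) Fix a wild format and $0<\epsilon<1/2$. Among games with this format, two enemies and a fixed horizon $H=O(\log(1/\epsilon))$, no algorithm distinguishes*
$$V_k(S_0)\ge1-\epsilon\ \text{ for some }k\qquad\text{from}\qquad V_k(S_0)\le\epsilon\ \text{ for all }k.$$

Each individual $V_k$ is computable by quantifier elimination over the reals. By Proposition 2(a), two enemies are therefore the fewest for which (b) can hold.

## 5. An Algorithm for Tame Formats

Tame formats are those in which the sets of good strategies are topologically simple.

**Proposition 4.** *In a tame format, let $g:\mathcal A\to\mathbb R$ and $c\in\mathbb R$. Every component of $\{x\in\mathcal X:g(x)>c\}$ has cyclic fundamental group and trivial higher homotopy groups.*

This reduces the search for a continuous response to integer linear algebra.

> **Algorithm 1: Threshold test**
>
> **Input:** $\Theta=\Theta_S$, $u=u_V$ with $V$ rational, and rationals $c$ and $\delta>0$.
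>
> 1. Triangulate $\Theta$ so that, for every $x$, the function $u(x,\cdot)$ varies by at most $\delta$ on each closed simplex.
> 2. For each simplex $\sigma$, pick a vertex $\theta_\sigma$ of $\sigma$ and set $G_\sigma=\{x:u(x,\theta_\sigma)\ge c-(\dim\sigma+1)\delta\}$.
> 3. Triangulate $\mathcal X$ so that every $G_\sigma$ is a subcomplex.
> 4. Accept if and only if there exist:
>    - for each vertex $v$ of $\Theta$, a vertex $x_v$ of $G_v$;
>    - for each edge $e=(v,w)$, with a fixed orientation, an integer 1-chain $\gamma_e$ in the component of $G_e$ containing $x_v$, with $\partial\gamma_e=x_w-x_v$;
>    - for each triangle $t$, an integer 2-chain in $G_t$ whose boundary is the signed sum of the $\gamma_e$ around $t$.

**Proposition 5.** *Algorithm 1 terminates, and it accepts whenever $\operatorname{val}(\Theta,u)>c$. In a tame format, acceptance implies $\operatorname{val}(\Theta,u)\ge c-(\dim\Theta+3)\delta$.*

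## 6. Undecidability for Wild Formats

### 6.1 Two Enemies Can Play Any Complex

Let $K$ be a finite simplicial complex of dimension at most $d$. We view a point $p\in|K|$ as a probability vector whose support $\operatorname{supp}p$ is a simplex. A **monotone family** consists of rational payoffs $g_\sigma:\mathcal A\to[0,1]$, one per simplex, with $g_\tau\le g_\sigma$ whenever $\tau\subseteq\sigma$. Its value is
$$\kappa=\sup_{F:|K|\to\mathcal X\text{ continuous}}\ \inf_{p\in|K|}g_{\operatorname{supp}p}(F(p)).$$

Define a one-step game $\Gamma$ as follows. One enemy names a vertex $v$ and the other names a simplex $\sigma$. If $v\notin\sigma$, the allies win. Otherwise they win with probability $g_\sigma(A)/(d+2)$. The terminal state records $v$, $\sigma$ and the outcome. The idea of recovering a complex from its incidence relation goes back to Dowker (1952).

**Proposition 6.** *The imitation value of $\Gamma$ is exactly $\kappa/(d+2)$.*

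### 6.2 Hard Games

Every wild format is obtained from $(4,4)$, $(2,2,3)$ or $(2,2,2,2)$ by adding actions or allies. In the first, two allies avoiding a collision move on a 2-sphere. In the other two, the allies can be made to move in a square with two punctures.

**Proposition 7.** *For each wild format there are rationals $\alpha<\beta$ such that, among the one-step games $\Gamma$, no algorithm distinguishes $V_\infty\ge\beta$ from $V_\infty\le\alpha$. For the format $(4,4)$ one can take $\alpha=1/8$ and $\beta=1/6$.*

Repeating these games gives Theorem 3(b) and the following separation.

**Corollary 8.** *Fix a wild format, $0<\epsilon<1/2$ and a computable function $h:\mathbb N\to\mathbb N$. There is a game as in Theorem 3(b), of some description length $n$, in which:*

1. *finitely many private predictions guarantee $1-\epsilon$;*
2. *$h(n)$ private predictions guarantee at most $\epsilon$;*
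3. *$O(\epsilon^{-2}\log^2(1/\epsilon))$ broadcast predictions guarantee $1-2\epsilon$.*

## 7. Examples

In the *door game*, two attackers and one guard each pick one of two doors. The attackers win if they pick the same unguarded door. The *tetrahedron game* is $\Gamma$ with $d=3$, with $K$ the full simplex on $\{1,2,3,4\}$, and with $g_\sigma(a,a')=\mathbf 1[a\in\sigma,\ a\ne a']$.

| Game | Allies vs. enemies | $V_0$ | $V_\infty$ | $\overline V$ |
|---|---|---|---|---|
| Doors, allies attack | 2 vs. 1 | 1/4 | 1/4 | 1/2 |
| Doors, ally guards | 1 vs. 2 | 1/2 | 3/4 | 3/4 |
| Tetrahedron | 2 vs. 2 | 3/80 | 3/20 | 1/5 |

A perfect imitator can thus recover none, all, or part of the value of knowing the enemy policy.

## 8. Conclusion

We characterized the win rate that a team can guarantee by privately sampling a perfect opponent imitator, and determined exactly which formats make it computable. For the design of MARL systems, the results favor sharing the predictions, for example by seeding all copies of the imitator identically.

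Our model assumes an observed state and actors without memory, although memory plays no role in Proposition 7. The algorithm for tame formats is not efficient. Its optimal running time, and the number of predictions that tame teams need, remain open.

## Appendix A. Missing Proofs

Besides textbook topology (Hatcher 2002), we use four published results.

- **(T1)** The first-order theory of the real field is decidable (Tarski; see Basu, Pollack and Roy 2006).
- **(T2)** Given a compact semialgebraic set and finitely many closed semialgebraic subsets, all defined over the real algebraic numbers, one can compute a semialgebraic triangulation in which the subsets are subcomplexes (Basu, Pollack and Roy 2006, Chapter 5).
- **(T3)** Given finite complexes $L\subseteq K$ with $\dim K=4$ and a simplicial map $f$ from $L$ to a fixed triangulated 2-sphere, it is undecidable whether $f$ extends continuously to $|K|$ (Čadek et al. 2014, Theorem 1.1(a)).
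- **(T4)** Integer solvability of polynomial equations is undecidable (Matiyasevich 1993).

### A.1 Proof of Proposition 1

Fix a state and let $\pi$ be the actor's rule there. Given $\theta$, the allies act independently, with a profile $x^\pi(\theta)\in\mathcal X$ that is polynomial in $\theta$. Put
$$\operatorname{val}_k(\Theta,u)=\max_\pi\min_{\theta\in\Theta}u(x^\pi(\theta),\theta).$$
Against a fixed actor, the enemies face a finite-horizon Markov decision problem with compact action set $\mathcal Y$. Rules at different states are chosen separately, and $u_V$ is monotone in $V$. Backward induction therefore gives $V_k(S)=\operatorname{val}_k(\Theta_S,u_{V_k})$.

Both $\operatorname{val}_k$ and $\operatorname{val}$ are 1-Lipschitz in $V$ for the maximum norm. It thus suffices to prove $\operatorname{val}_k\to\operatorname{val}$ for fixed $u$. Continuity of $x^\pi$ gives $\operatorname{val}_k\le\operatorname{val}$.

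Conversely, let $F=(F_1,\dots,F_N)$ be continuous. Ally $i$ forms its empirical kernel, takes a nearest point $\hat\theta_i\in\Theta$, and plays $F_i(\hat\theta_i)$. By Chebyshev's inequality, $\hat\theta_i\to\theta$ in probability, uniformly in $\theta\in\Theta$. Since $F$ is uniformly continuous, $x^\pi\to F$ uniformly as $k\to\infty$. ∎

### A.2 Proof of Proposition 2

(a) With one enemy, $\Theta_S$ is convex, and $u$ is affine in $\theta$. For continuous $F$, Kakutani's theorem gives a point $\theta^*\in\arg\min_\theta u(F(\theta^*),\theta)$. Hence
$$u(F(\theta^*),\theta^*)\le\max_x\min_\theta u(x,\theta).$$
So $\operatorname{val}=\operatorname{val}_0$, and backward induction gives the claim.

(b) Let $\hat u(A)$ be the average of $\overline V$ over the predictions for $A$. The allies play the first maximizer of $\hat u$ in a fixed order. Since $\hat u$ is unbiased, their expected loss against the best joint action is at most
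$$\mathbb E\max_A\big(\hat u(A)-u_{\overline V}(A,\theta)\big)\le\sqrt{\ln|\mathcal A|/(2k)},$$
by Hoeffding's lemma. These losses add over the $H$ layers. ∎

### A.3 Proof of Proposition 4

Let $U=\{g>c\}$. Write $x=(z,x_N)$, where $z$ ranges over the strategy set $Z$ of the first $N-1$ allies. For each action $j$ of the last ally, put $f_j(z)=g(z,j)-c$, and let
$$C=\{z\in Z:f_j(z)\le0\text{ for all }j\}.$$
The projection $U\to Z\setminus C$ has convex fibers. It also has a continuous section, in which the last ally plays $j$ with probability proportional to $\max(f_j(z),0)$. Linear homotopy in the fibers shows that the projection is a homotopy equivalence.

For formats $(m)$ and $(2,m)$, the set $Z$ is a point or an interval, and we are done. Otherwise $Z$ is a triangle or a square. Then $Z\setminus C$ is a surface with boundary, and is homotopy equivalent to the open planar set $\operatorname{int}Z\setminus C$. Components of an open planar set have free fundamental groups and trivial higher homotopy groups. By Alexander duality, the ranks of these free groups sum to the number of components of $C$ that miss $\partial Z$. We show that there is at most one such component.

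For $(3,m)$, the set $C$ is convex, so this is immediate.

For $(2,2,2)$, write $z=(p,q)\in[0,1]^2$ and $f_j=a_j(q)p+b_j(q)$, with $a_j,b_j$ affine. The slices $C_q$ are intervals. Since $C$ is compact, its components correspond to those of its projection to the $q$-axis, which is a finite union of closed intervals. Suppose a component misses $\partial Z$, and let $J\subset(0,1)$ be its projection.

For $q\in J$, the slice $C_q$ is nonempty and lies in $(0,1)$. Hence $a_1(q)$ and $a_2(q)$ have strictly opposite signs, and the endpoints of $C_q$ are the roots $-b_j(q)/a_j(q)$. On a neighborhood of $J$, these signs are constant and both roots remain in $(0,1)$. Let $s$ be the sign of $a_1$ there. Comparing the roots gives, on this neighborhood,
$$C_q\ne\emptyset\iff sD(q)\le0,\qquad\text{where }D=a_1b_2-a_2b_1.$$
The polynomial $sD$ has degree at most two. It is nonpositive on $J$ and positive immediately on both sides of $J$. So its quadratic coefficient is positive, and $J=\{q\in\mathbb R:sD(q)\le0\}$. Thus $D$ determines first $s$ and then $J$, and the component is unique. ∎

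### A.4 Proof of Proposition 5

**Termination.** The set $\Theta$ is compact and semialgebraic. For Step 1, apply (T2) to its intersections with the cubes of a sufficiently fine rational grid. Step 3 is again (T2). In Step 4 there are finitely many choices of the $x_v$. Each leaves a finite system of linear equations over $\mathbb Z$, whose solvability is decidable.

Define the open sets
$$U_\sigma=\{x:u(x,\theta_\sigma)>c-(\dim\sigma+2)\delta\}\supseteq G_\sigma.$$
By Step 1, $\tau\subseteq\sigma$ implies $G_\tau\subseteq G_\sigma$ and $U_\tau\subseteq U_\sigma$.

**A good response implies acceptance.** Suppose $F$ is continuous and $u(F(\theta),\theta)>c$ for all $\theta$. Then $F(\sigma)\subseteq G_\sigma$ for every $\sigma$. Join each $F(v)$ to a vertex $x_v$ by a path in $G_v$. For an edge $e$, prolong $F|_e$ by these paths at both ends. The result is homotopic in $G_e$, with fixed endpoints, to an edge path. Let $\gamma_e$ be its chain.

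The three edge paths around a triangle $t$ form a loop that is homotopic in $G_t$ to $F|_{\partial t}$. This loop is null-homotopic in $G_t$, so it bounds a 2-chain there. The algorithm accepts.

**Acceptance implies a good response.** We construct $F$ with $F(\sigma)\subseteq U_\sigma$ by induction on dimension. Set $F(v)=x_v$. In a connected complex every first homology class is represented by a based loop. Hence $\gamma_e$ is homologous in $G_e$ to a path from $x_v$ to $x_w$, which we take as $F|_e$.

For a triangle $t$, the loop $F|_{\partial t}$ is null-homologous in $U_t$, and hence in the component of $U_t$ containing it. That component has abelian fundamental group by Proposition 4. So the loop is null-homotopic, and $F$ extends over $t$. The higher homotopy groups vanish, so $F$ extends over all remaining simplices. For $\theta\in\sigma$ we obtain $u(F(\theta),\theta)>c-(\dim\sigma+3)\delta$. ∎

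### A.5 Proof of Proposition 6

Put $\lambda=1/(d+2)$ and write $t_+=\max(t,0)$. The terminal state records both enemy actions, so $y\mapsto\theta^y$ is a homeomorphism. By Proposition 1 we may work with continuous responses to $y=(y_1,y_2)$.

**Upper bound.** For $p\in|K|$, define $y(p)$ as follows. The first enemy picks $v$ with probability proportional to $(p_v-\lambda)_+$. This is well defined because $\max_vp_v\ge1/(d+1)$. The second enemy draws $t$ uniformly from $(0,\lambda)$ and picks $\sigma=\{v:p_v>t\}$.

Both laws are continuous in $p$, and always $v\in\sigma\subseteq\operatorname{supp}p$. By monotonicity, a continuous response $F$ wins against $y(p)$ with probability at most $\lambda\,g_{\operatorname{supp}p}(F(y(p)))$. The infimum of this quantity over $p$ is at most $\lambda\kappa$.

**Lower bound.** Take a continuous $F:|K|\to\mathcal X$, let $\kappa'=\inf_pg_{\operatorname{supp}p}(F(p))$, and fix $0<\eta<\lambda$. For $y\in\mathcal Y$, set
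$$w_v=\Pr_{\sigma\sim y_2}[v\notin\sigma],\qquad\mu=\sum_vy_1(v)w_v.$$
On the closed set $E=\{y:\mu\le\lambda-\eta\}$, define a probability vector $\rho(y)$ by
$$\rho_v(y)\propto(\mu+\eta-w_v)_+.$$
It is well defined and continuous because $\min_vw_v\le\mu$.

Every vertex of $T=\operatorname{supp}\rho(y)$ has $w_v<\lambda$. By the union bound, any $d+2$ or fewer of these vertices lie in a common simplex. Since $\dim K\le d$, it follows that $|T|\le d+1$ and $T\in K$. So $\rho$ maps $E$ into $|K|$. Extend $F\circ\rho$ to $\mathcal Y$ by Tietze's theorem, followed by projection onto the convex set $\mathcal X$.

Outside $E$, the allies win with probability at least $\mu>\lambda-\eta$. On $E$, the event that $v\in\sigma$ and $T\subseteq\sigma$ has probability at least
$$1-\mu-(d+1)(\mu+\eta)\ge1-(\mu+\eta)/\lambda.$$
On this event, monotonicity gives $g_\sigma(F(\rho(y)))\ge\kappa'$. The win probability is therefore at least
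$$\mu+\lambda\kappa'-\kappa'(\mu+\eta)\ge\lambda\kappa'-\eta.$$
Letting $\eta\to0$ and $\kappa'\to\kappa$ completes the proof. ∎

### A.6 Proof of Proposition 7

Duplicating an action, or adding an ally with no effect on payoffs, leaves $\kappa$ unchanged. So it suffices to treat the three minimal wild formats.

#### The format $(4,4)$

Let $\Delta$ be the simplex on $\{1,2,3,4\}$, with barycenter $o$. In (T3) we may take the sphere to be $\partial\Delta$. Indeed, send the vertices of one triangle of the given sphere to $1,2,3$ and all other vertices to $4$. This simplicial map has degree $\pm1$, so it is a homotopy equivalence. Composing with it does not affect extendability.

Given $f:L\to\partial\Delta$, put $T_\sigma=f(\sigma)$ for $\sigma\in L$ and $T_\sigma=\{1,2,3,4\}$ otherwise. The family
$$g_\sigma(a,a')=\mathbf 1[a\in T_\sigma,\ a\ne a']$$
is monotone.

Suppose $f$ has an extension $\bar f$. At $p$, let the two allies play proportionally to $(\bar f(p)-o)_+$ and $(o-\bar f(p))_+$. These vectors are nonzero and have disjoint supports. The first is supported in $T_{\operatorname{supp}p}$. Hence $\kappa=1$.

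Conversely, suppose a continuous $F=(x,x')$ earns more than $3/4$ everywhere. Then $z=x-x'$ never vanishes, because equal strategies collide with probability at least $1/4$.

We claim that for $p\in|L|$, the segment from $z(p)$ to $f(p)-o$ avoids zero. Otherwise $x'=x+s(f(p)-o)$ for some $s\ge0$. Let $T=f(\operatorname{supp}p)$, so that $|T|\le3$, and put $t=\sum_{i\in T}x_i$. For $j\notin T$, the inequality $x'_j\ge0$ gives $s/4\le x_j\le1-t$. Hence $x'_i\ge x_i-(1-t)$ for all $i$. The payoff at $p$ is then
$$\sum_{i\in T}x_i(1-x'_i)\le t(2-t)-\sum_{i\in T}x_i^2\le2t-\tfrac43t^2\le\tfrac34,$$
a contradiction.

Radial projection of $z$ onto $\partial\Delta-o$ now gives a map $|K|\to\partial\Delta$ whose restriction to $|L|$ is homotopic to $f$. By the homotopy extension property, $f$ extends.

Thus $\kappa=1$ if $f$ extends, and $\kappa\le3/4$ otherwise. Proposition 6 with $d=4$ gives $\beta=1/6$ and $\alpha=1/8$.

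#### The formats $(2,2,3)$ and $(2,2,2,2)$

By introducing variables for subexpressions in (T4), we may restrict to systems in integers $\xi_0,\dots,\xi_n$ consisting of $\xi_0=1$, additions $\xi_i+\xi_j=\xi_l$, and multiplications $\xi_i\xi_j=\xi_l$.

**Step 1: a complex.** Let $Q=[-1,1]^2$ and $o_\pm=\pm(\frac12,\frac12)$. Take a wedge of circles $c_0,\dots,c_n$, with two further circles $r,r'$ for each multiplication. Make each circle a 4-cycle. Identify $c_0$ with $\partial Q$, oriented counterclockwise, so that its vertices are the corners of $Q$. Attach discs along the following words:

- *common discs:* the commutator $[c_0,c_i]$ for each $i\ge1$, the word $c_ic_jc_l^{-1}$ for each addition, and $[r,r']$ for each multiplication;
- *plus discs:* $rc_i^{-1}$ and $r'c_l^{-1}$ for each multiplication;
- *minus discs:* $rc_0^{-1}$ and $r'c_j^{-1}$ for each multiplication.

Triangulate each disc with a ring of new vertices and a new center. This gives a simplicial 2-complex $K$. Let $K_+$ consist of the wedge, the common discs and the plus discs. Define $K_-$ in the same way with the minus discs.

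Call a continuous $G:|K|\to Q$ *admissible* if $o_+\notin G(|K_+|)$, $o_-\notin G(|K_-|)$, and $G|_{c_0}$ winds once around each of $o_+$ and $o_-$.

**Step 2: admissible maps encode solutions.** Suppose $G$ is admissible. For a circle $c$ of the wedge, let $w(c)\in\mathbb Z^2$ list the winding numbers of $G|_c$ around $o_+$ and $o_-$.

The common discs map into $Q\setminus\{o_+,o_-\}$, whose fundamental group is free. Commuting elements of a free group are powers of one element, so their winding vectors are linearly dependent. Since $w(c_0)=(1,1)$, we get $w(c_i)=(\xi_i,\xi_i)$ for some integers $\xi_i$. The addition discs force the additions to hold.

For a multiplication, the plus and minus discs give
$$w(r)=(\xi_i,1),\qquad w(r')=(\xi_l,\xi_j).$$
Linear dependence of these vectors says $\xi_i\xi_j=\xi_l$. So the system is solvable.

Conversely, take a solution. Map $c_0$ by the identity and $c_i$ to the loop $c_0^{\xi_i}$. Map $r$ to any based loop with winding vector $(\xi_i,1)$, and map $r'$ to the $\xi_j$-th power of that loop. The words of the common discs become trivial in the free group. The words of the plus and minus discs have winding number zero around $o_+$ and $o_-$, respectively. All discs can therefore be filled, giving an admissible map that is the identity on $c_0$.

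Let $D_\pm$ be the open discs of radius $1/4$ around $o_\pm$. By compactness, $G(|K_\pm|)$ misses a small disc around $o_\pm$. Compose $G$ with a homeomorphism of $Q$ that expands these small discs onto $D_\pm$ and fixes $\partial Q$. We may then assume that $G(|K_\pm|)$ misses $D_\pm$.

**Step 3: payoffs.** The first two allies choose $a_1,a_2\in\{\pm1\}$. Their strategies are identified with the mean $z\in Q$ of $a=(a_1,a_2)$.

The remaining allies choose a vector $b$. Two binary allies choose one coordinate each from $\{\pm1\}$. One ternary ally chooses among $(-1,-1)$, $(3,-1)$ and $(-1,3)$. In both cases, any point of $Q$ is the mean of $b$ under a strategy that depends continuously on that point.

Let $\phi(z)=(z_1-z_2,\ 4z_1z_2-1)$. Its only zeros are $o_\pm$. Also $\phi(z)/5\in Q$ for $z\in Q$, and $\mathbb E\,\phi(a)=\phi(z)$ by independence. Fix an integer $M$ such that $M\|\phi\|^2/5\ge5/4$ on $Q\setminus(D_+\cup D_-)$, and put $M'=21M+2$. Define
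$$\begin{aligned}g_\sigma={}&M\langle b,\phi(a)\rangle+\mathbf 1[\sigma\notin K_+](1+a_1)+\mathbf 1[\sigma\notin K_-](1-a_1)\\&-4M'\,\mathbf 1[\sigma\subseteq c_0\text{ and }a\notin\sigma].\end{aligned}$$
This family is monotone. The first three terms sum to at most $M'$ in absolute value, so $g_\sigma\in[-5M',M']$. We rescale to $[0,1]$ at the end.

**Step 4: the gap.** Suppose the system is solvable, and take $G$ from Step 2. At $p$, play $z=G(p)$ and $\mathbb Eb=\phi(z)/5$. The penalty is never paid, because $G$ is the identity on $c_0$. The other three terms have nonnegative means.

If $z\in D_+$, then $\operatorname{supp}p\notin K_+$, and the second term has mean $1+z_1>5/4$. The case $z\in D_-$ is symmetric. Otherwise the first term has mean at least $5/4$. Hence $\kappa\ge5/4$.

Conversely, suppose a continuous response earns more than 1 everywhere, and let $G(p)$ be the mean of $a$ at $p$. If $p\in|K_+|$ and $G(p)=o_+$, the payoff is at most $1/2$. So $G(|K_+|)$ misses $o_+$, and likewise $G(|K_-|)$ misses $o_-$.

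For $p\in c_0$, the penalty must have probability below $1/4$. If $p$ lies on the side $z_1=1$, this gives $G_1(p)>1/2$. The segment from $p$ to $G(p)$ therefore misses both $o_\pm$. The same argument applies to the other three sides. Thus $G|_{c_0}$ is homotopic to the identity in $Q\setminus\{o_+,o_-\}$, and $G$ is admissible.

So $\kappa\ge5/4$ for solvable systems and $\kappa\le1$ for unsolvable ones. Replace $g_\sigma$ by $(g_\sigma+5M')/(6M')$ and apply Proposition 6 with $d=2$. The resulting $\alpha$ and $\beta$ do not depend on the system. ∎

### A.7 Proof of Theorem 3

(a) Run Algorithm 1 for all multiples $c$ of $\delta$ in $[-\delta,1]$. By Proposition 5, the largest accepted $c$ is within $(\dim\Theta+3)\delta$ of $\operatorname{val}(\Theta,u)$. Apply this layer by layer in Proposition 1, clipping the estimates to $[0,1]$. The errors add, because $\operatorname{val}$ is 1-Lipschitz in $V$. This computes $V_\infty(S_0)$ to any precision.

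In particular, we can find a rational $c$ with $V_\infty(S_0)-\epsilon<c<V_\infty(S_0)$. Enumerate all $k$ and all $k$-prediction actors with rational probabilities. Use (T1) to test whether each guarantees more than $c$. The guarantee is continuous in the actor's probabilities, so the search ends.

(b) Take $\Gamma,\alpha,\beta$ from Proposition 7. Put $\omega=\beta-\alpha$ and $H=\lceil8\omega^{-2}\ln(1/\epsilon)\rceil$. Let $\Gamma^H$ consist of $H$ successive rounds of $\Gamma$. Its state records the round, the number of rounds won, and the terminal state of the last round. The allies win if they win at least $H(\alpha+\beta)/2$ rounds. At every non-terminal state, the predictions are those of $\Gamma$ up to relabelling.

If $V_\infty(\Gamma)\ge\beta$, some actor with finite $k$ guarantees $\beta-\omega/4$ in $\Gamma$. Use it in every round. Each round is then won with conditional probability at least $\beta-\omega/4$. By the Azuma–Hoeffding inequality, the allies lose $\Gamma^H$ with probability at most $e^{-H\omega^2/8}\le\epsilon$.

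Now suppose $V_k(\Gamma)\le\alpha$, and fix any $k$-prediction actor for $\Gamma^H$. At each state, the enemies can hold the probability of an allied win in that round to at most $\alpha$. The same inequality gives
$$V_k(\Gamma)\le\alpha\quad\Longrightarrow\quad V_k(\Gamma^H)\le\epsilon.\tag{1}$$
An algorithm distinguishing the two cases in (b) would therefore contradict Proposition 7. ∎

### A.8 Proof of Corollary 8

Let $n$ be the description length of $\Gamma^H$. By (T1), we can decide whether $V_{h(n)}(\Gamma)>\alpha$. This inequality fails whenever $V_\infty(\Gamma)\le\alpha$. By Proposition 7, it must also fail for some $\Gamma$ with $V_\infty(\Gamma)\ge\beta$.

For the corresponding $\Gamma^H$, claim 1 was shown in A.7, and claim 2 follows from (1). Claim 3 follows from $\overline V\ge V_\infty\ge1-\epsilon$ and Proposition 2(b). ∎

### A.9 Values of the Examples

In the door game, the attackers' maxmin is $\max_{p,q}\min\{pq,(1-p)(1-q)\}=1/4$, and their minmax is $1/2$. Proposition 2 gives the first two rows.

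For the tetrahedron game, first consider $V_0$. By monotonicity, the enemies' best reply has $\sigma=\{v\}$. If $x_v(1-x'_v)\ge s>0$ for all $v$, then
$$1\ge s\sum_v\frac1{1-x'_v}\ge\frac{16s}{3}.$$
Uniform strategies attain $s=3/16$, so $V_0=3/80$.

Next, the payoff family is that of A.6 for the identity map of $\partial\Delta$. This map does not extend to $\Delta$, so $\kappa\le3/4$. For the reverse bound, write $p=(1-t)o+tq$ with $q\in\partial\Delta$, and let $(x,x')$ be the collision-free response to $q$ from A.6. The profile $((1-t)o+tx,\ (1-t)o+tx')$ is continuous in $p$. It earns 1 on $\partial\Delta$ and $1-(1-t^2)/4\ge3/4$ inside. Hence $\kappa=3/4$ and $V_\infty=3/20$.

Finally, enemies with $v\in\sigma$ hold even informed allies to $1/5$. In the notation of A.5, informed allies can choose $a$ with $w_a\le\mu$ and any $a'\ne a$. They then win with probability at least $\mu+(1-2\mu)/5\ge1/5$. So $\overline V=1/5$. ∎
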